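# Eliminations that preserve total dual integrality

Claude

*Autonomous unpublished manuscript*

Cook proved that Fourier–Motzkin elimination of a variable with coefficients $0,\pm1$ preserves total dual integrality. We determine all columns of coefficients for which elimination, with least integral multipliers, preserves the property regardless of the rest of the system. For the simultaneous elimination of $r$ variables, we show that the same question is decided by the submatrices with at most $(3r+1)(4r+7)^2$ rows, and that $3r+1$ rows may be needed. The question can be answered in polynomial time for fixed $r$, and is co-NP-hard when $r$ is part of the input.

*Total dual integrality, Fourier–Motzkin elimination, projection, Hilbert bases*

## 1. Introduction

A rational system $Ax\le b$ is *totally dual integral* (TDI) if, whenever $w$ is integral and $\min\{yb: yA=w,\ y\ge0\}$ is finite, some integral $y$ attains the minimum. By a theorem of Hoffman [11] and Edmonds and Giles [7], a TDI system with integral $b$ defines an integer polyhedron. Such a system is often easier to find with the help of auxiliary variables, and one then wants to remove those variables without losing the min-max relation.

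Consider a rational system of $m$ inequalities

$$Ax+B\xi\le b, \tag{1}$$

where $\xi$ consists of the $r$ variables to be removed. A *circuit* of $B$ is an integral vector with greatest common divisor 1 that generates an extreme ray of the cone $\{y\ge0: yB=0\}$. The projection of (1) onto the $x$ coordinates is defined by

$$(zA)x\le zb,\qquad z \text{ a circuit of } B \tag{2}$$

(see Balas and Pulleyblank [2]). For $r=1$ this is Fourier–Motzkin elimination, with each pair of inequalities combined by the least integral multipliers. Integral multipliers ensure that (2) has integral data whenever (1) does. Call $B$ *safe* if (2) is TDI for every choice of $A$ and $b$ for which (1) is TDI.

Cook [3, Theorem 2.5] proved that a single column with entries $0,\pm1$ is safe, and gave an example showing that the column $(-1,-1,2)$ is not. We strengthen his theorem in two ways.

First, Theorem 2.1 describes all safe columns by conditions on least common multiples. For example, $(2,3,-2,-3)$ is safe and $(1,6,-2,-3)$ is not.

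Second, the main result, Theorem 2.8, shows that safety is a local property for any number of variables. A rational matrix with $r$ columns is safe iff every submatrix formed by at most $(3r+1)(4r+7)^2$ of its rows is safe. This bound depends neither on $m$ nor on the size of the entries, and it yields a polynomial-time test for fixed $r$. It cannot be lowered below $3r+1$. We do not determine the best bound for $r\ge2$.

The proofs use the connection between total dual integrality and Hilbert bases due to Giles and Pulleyblank [10] and Schrijver [12]. Let

$$\Lambda=\{y\in\mathbb Z^m: yB=0\},\qquad M=\{y\in\Lambda: y\ge0\}.$$

An *atom* is a componentwise minimal nonzero member of $M$. Every member of $M$ is a sum of atoms, and the atoms form the minimal integral Hilbert basis of the cone above. We use the following standard facts. The nonzero members of $M$ with minimal support are exactly the positive integer multiples of circuits. Each circuit is an atom and has at most $r+1$ nonzero entries. If rows are deleted from $B$, the atoms and circuits of the remaining matrix are those of $B$ that vanish on the deleted rows.

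These objects have been studied outside the theory of total dual integrality. For $r=1$, Sissokho [13] described the atoms as fractional combinations of solutions with two nonzero entries. In factorization theory, the statement that every atom is a circuit says that every irreducible element of $M$ is absolutely irreducible, a property studied by Fadinger et al. [8]. The closest results to our local criterion that we know of are those of Dufresne and Jeffries [6, Theorem 6.7] and Domokos [5]. They show that the members of $M$ with at most $2r+1$ nonzero entries give a separating set of torus invariants. Separating is weaker than generating $M$, and the support of an atom cannot be bounded in terms of $r$: the column consisting of $-n$ and $n$ ones has the all-ones vector as an atom. General sparsity bounds, such as those of Aliev et al. [1], accordingly involve the size of the entries. What we prove instead, in Theorem 2.7, is that the support sizes of atoms cannot have large gaps.

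Sufficiency in the following lemma is Cook's argument for his theorem, stated for general $B$.

**Lemma 1.1.** *For a rational matrix $B$ the following are equivalent:*

(i) *$B$ is safe;*

(ii) *the system $\{zx\le0: z \text{ a circuit of } B\}$ is TDI;*

(iii) *every atom is a circuit.*

**Proof.** The system $x+B\xi\le0$ is TDI, since the only possible dual solution is the $x$-part of the objective vector. Eliminating $\xi$ from it gives the system in (ii), so (i) implies (ii). If (ii) holds, then taking an atom as objective vector expresses that atom as a sum of circuits. This gives (iii).

Suppose that (iii) holds and that (1) is TDI. Let $w$ be an integral vector for which the dual program of (2) has an optimum. The map $\lambda\mapsto\sum_z\lambda_z z$ takes the feasible set of this program onto the feasible set of the dual program of (1) for $(w,0)$, and it preserves objective values. The latter program therefore has an optimum, and hence an integral one, $y\in M$. Writing $y$ as a sum of circuits gives an integral optimal $\lambda$. □

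In particular, deleting rows from a safe matrix leaves a safe matrix.

## 2. Eliminations

Throughout this section a *submatrix* is obtained by deleting rows only, and the zero vector counts as an empty sum.

### 2.1. Eliminating one variable

Let $B$ be a single column. Multiplying $B$ by a positive scalar does not change $M$, so we may assume that $B$ is integral. Let $I$ and $J$ index its negative and positive entries, and let $d_k$ be the absolute value of entry $k$. Write $l_{kk'}=\operatorname{lcm}(d_k,d_{k'})$, and let $L$ be the least common multiple of all $d_k$, $k\in I\cup J$.

**Theorem 2.1.** *An integral column is safe iff both of the following conditions hold.*

(a) *For any two distinct rows $k,k'$ with nonzero entries of the same sign, $l_{kk'}$ is divisible by every entry of the opposite sign.*

(b) *If $|I|\ge2$ and $|J|\ge2$, then no two of the pairs $(i,j)\in I\times J$ with $l_{ij}<L$ have an index in common.*

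**Proof.** A zero entry contributes a unit vector as a circuit and occurs in no other atom. So assume that there are no zero entries. Assume also that $I$ and $J$ are nonempty, since otherwise $M=\{0\}$ and the conditions are vacuous.

Put $t_k=d_ky_k$. The members of $M$ correspond to the nonnegative integral vectors $t$ with

$$\sum_{i\in I}t_i=\sum_{j\in J}t_j,\qquad d_k\mid t_k\ \text{ for all } k. \tag{3}$$

The circuit for $(i,j)\in I\times J$ has $t_i=t_j=l_{ij}$ and all other entries zero.

*Necessity.* Let $B$ be safe, let $i\in I$, and let $j,j'\in J$ be distinct. The vector given by

$$t_i=d_il_{jj'},\qquad t_j=l_{jj'},\qquad t_{j'}=(d_i-1)l_{jj'},$$

with all other entries zero, satisfies (3). It is therefore a sum of copies of the circuits for $(i,j)$ and $(i,j')$. Hence $l_{ij}\mid t_j$, and so $d_i\mid l_{jj'}$. By symmetry, (a) holds.

Now let $|I|,|J|\ge2$. In this case (a) implies

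$$l_{kk'}=L\quad\text{for any two distinct rows of the same sign.} \tag{4}$$

Indeed, $l_{jj'}$ is divisible by every $d_i$, $i\in I$. It is thus divisible by $l_{ii'}$ for distinct $i,i'\in I$, and hence by every positive entry as well. The argument for two rows in $I$ is symmetric.

Suppose that (b) fails. By symmetry we may assume that $l_{ij}<L$ and $l_{ij'}<L$ with $j\ne j'$. By (4), these two numbers have least common multiple $L$, so neither divides the other. Their greatest common divisor $g$ is therefore smaller than both. There are positive integers $p,q$ with $pl_{ij}+ql_{ij'}\equiv g \pmod L$. Choose $i'\in I\setminus\{i\}$ and set

$$t_i=g,\qquad t_{i'}=pl_{ij}+ql_{ij'}-g,\qquad t_j=pl_{ij},\qquad t_{j'}=ql_{ij'},$$

with all other entries zero. This vector satisfies (3). It is not a sum of circuits, because $0<t_i<\min\{l_{ij},l_{ij'}\}$. This contradiction proves (b).

*Sufficiency.* Assume (a) and (b), and let $t\ne0$ satisfy (3). It suffices to find $(i,j)\in I\times J$ with $t_i,t_j\ge l_{ij}$, for then every atom is bounded below by a circuit and so equals it. We use the following consequence of (3): no positive integer divides all but exactly one of the $t_k$.

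Suppose first that $I=\{i\}$. By (a), a prime power dividing $d_i$ divides all but at most one of the $d_k$, so it divides every $t_k$. Hence $l_{ij}\mid t_j$ for all $j\in J$. Any $j$ with $t_j>0$ then has $t_i\ge t_j\ge l_{ij}$. The case $|J|=1$ is symmetric.

Now suppose that $|I|,|J|\ge2$. Call distinct indices $k,k'$ *partners* if $l_{kk'}<L$. By (4) and (b), partners have opposite signs and no index has two partners. Suppose that a prime power $\pi$ dividing $L$ does not divide $t_k$. Then it also fails to divide some other $t_{k'}$, and so it divides neither $d_k$ nor $d_{k'}$. Thus

$$\pi\nmid t_k\quad\Longrightarrow\quad k\text{ has a partner }k',\text{ and }\pi\nmid t_{k'},\ \ \pi\nmid l_{kk'}. \tag{5}$$

If $L$ divides every $t_k$, take any $(i,j)$ with $t_i,t_j>0$. Otherwise (5) gives partners $i,j$ with $t_i,t_j>0$. Since partners are unique, (5) also shows that every prime power dividing $l_{ij}$ divides both $t_i$ and $t_j$. So $t_i,t_j\ge l_{ij}$. □

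Cook's theorem is the case $L=1$. As a further example, the column with entries $6,10,15,-6,-10,-15$ and any number of entries $0,\pm30$ is safe. The conditions can be checked with $O(m^2)$ arithmetic operations and gcd computations. The proof also shows that every unsafe column has an unsafe submatrix with at most four rows.

In [3], rows $i$ and $j$ are combined with the multipliers $d_j$ and $d_i$, without cancelling their common divisor. For that scaling the hypothesis of [3] is necessary as soon as each sign occurs twice.

**Corollary 2.2.** *Let $B$ be an integral column with $|I|,|J|\ge2$. Elimination with the multipliers $d_j,d_i$ preserves total dual integrality for all $A$ and $b$ iff every entry of $B$ is $0$, $1$ or $-1$.*

**Proof.** Sufficiency is Cook's theorem. For necessity, apply the operation to $x+B\xi\le0$ and take the circuit for $(i,j)$ as objective vector. The only dual solution gives the inequality for $(i,j)$ the multiplier $1/\gcd(d_i,d_j)$. Hence $d_i$ and $d_j$ are coprime for all $(i,j)\in I\times J$. The operation therefore produces (2), so $B$ is safe. Condition (a) and coprimality now force every $d_k$ to be 1. □

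### 2.2. Eliminating an unbounded number of variables

No polynomial-time criterion covers all numbers of variables unless P = NP.

**Proposition 2.3.** *It is co-NP-hard to decide whether a matrix with entries $0,\pm1$ is safe.*

**Proof.** Given four distinct vertices of a digraph, it is NP-complete to decide whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [9]. Add new arcs $e=(t_1,s_2)$ and $e'=(t_2,s_1)$. The paths exist iff some simple directed cycle contains both $e$ and $e'$.

Let $M$ consist of the nonnegative integral vectors $(f,\sigma_1,\sigma_2)$ such that $f$ is a circulation and $\sigma_1+\sigma_2=f_e+f_{e'}$. These equations have the form $yB=0$ for a $0,\pm1$ matrix $B$. Any decomposition of $f$ into cycles extends to a decomposition of $(f,\sigma_1,\sigma_2)$. So the atoms are exactly the members of $M$ in which $f$ is the incidence vector of a simple directed cycle.

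Such an atom has minimal support unless $\sigma_1=\sigma_2=1$, in which case $(f,2,0)$ has smaller support. By Lemma 1.1, $B$ is safe iff the two paths do not exist. □

### 2.3. Minimal unsafe matrices

**Proposition 2.4.** *For every $r\ge1$ there is an unsafe integral matrix with $r$ columns and $3r+1$ rows, all of whose proper submatrices are safe.*

**Proof.** Take as rows the all-ones vector and the vectors $-2e_k,-3e_k,6e_k$ for $k=1,\dots,r$, where $e_k$ is the $k$th unit vector. Then $M$ consists of the nonnegative integral solutions of

$$n+6w_k=2u_k+3v_k,\qquad k=1,\dots,r.$$

Two kinds of nonzero solutions have minimal support, and so are integer multiples of circuits. In the first kind, only $w_k$ and one of $u_k,v_k$ are nonzero, for a single $k$. In the second kind, $w=0$ and exactly one of $u_k,v_k$ is nonzero for every $k$.

We claim that every solution with $n\ne1$ is a sum of circuits. All the $u_k$ have the same residue $\rho\in\{0,1,2\}$ modulo 3, and all the $v_k$ have the same residue $\sigma\in\{0,1\}$ modulo 2. The number $2\rho+3\sigma$ is congruent to $n$ modulo 6 and lies in $\{0,2,3,4,5,7\}$. Since $n\ne1$, it is at most $n$.

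Subtract $\rho$ copies of the circuit with $n=2$ and all $u_k=1$, and $\sigma$ copies of the circuit with $n=3$ and all $v_k=1$. What remains has $n=6N$, $u_k=3U_k$ and $v_k=2V_k$, where $N,U_k,V_k$ are nonnegative integers with

$$N+w_k=U_k+V_k.$$

For each $k$, assign $w_k$ of the $U_k+V_k$ units on the right to solutions of the first kind. Assign the other $N$ units, one each, to $N$ solutions of the second kind with $n=6$. This proves the claim.

Solutions with $n=1$ exist: take $u_k=2$ and $v_k=w_k=1$. Every such solution has $u_k\ge2$ and $v_k\ge1$, and hence $w_k\ge1$, for all $k$. So every solution with a zero entry is a sum of circuits, and all proper submatrices are safe. On the other hand, some atom has $n=1$. It has $3r+1>r+1$ nonzero entries and so is not a circuit. □

### 2.4. Supports of atoms

Let $B$ be a rational matrix with $r\ge1$ columns, and fix an integer $s\ge1$. Call an atom *short* if it has at most $s$ nonzero entries. The first lemma is known; see Dufresne and Jeffries [6, Corollary 6.6], where it is stated for rational invariants. We give a direct proof.

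**Lemma 2.5.** *The group $\Lambda$ is generated by vectors with at most $r+1$ nonzero entries.*

**Proof.** This is clear if $B=0$. Otherwise, without changing $\Lambda$, we may assume that $B$ is integral and consists of $\rho\le r$ linearly independent columns. Let $\delta$ be the greatest common divisor of its $\rho\times\rho$ minors.

Let $\beta$ be a set of $\rho$ rows with determinant $D_\beta\ne0$. For $j\notin\beta$, Cramer's rule gives $v^j\in\Lambda$ with support in $\beta\cup\{j\}$ and $j$th entry $D_\beta/\delta$. For $y\in\Lambda$ we have

$$(D_\beta/\delta)\,y=\sum_{j\notin\beta}y_jv^j,$$

since the difference of the two sides lies in $\Lambda$ and has support in $\beta$. As $\beta$ varies, the integers $D_\beta/\delta$ have greatest common divisor 1, and the lemma follows. □

**Lemma 2.6.** *Let $m>3r+s+1$, and suppose that every member of $M$ with a zero entry is a sum of short atoms. Let $y\in M$ have all entries positive. Then there is a set $T$ of at most $2r+s$ indices such that some sum of short atoms agrees with $y$ outside $T$.*

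**Proof.** Since $yB=0$ and $y$ is positive, the cone generated by the rows of $B$ equals their linear span. Choose a basis among the rows. By Carathéodory's theorem, the negative of the sum of the basis rows is a nonnegative rational combination of at most $r$ rows. This gives $p\in M$ whose support $S$ contains the basis and satisfies $|S|\le2r$.

For each $j\notin S$, some member of $\Lambda$ has support in $S\cup\{j\}$ and positive $j$th entry. Adding such vectors to a large multiple of $p$ shows that every index set $X\supseteq S$ is the support of some $p^X\in M$.

Fix $i\notin S$. The vector $p^{S\cup\{i\}}$ has a zero entry, so some short atom has a positive $i$th entry. Among these atoms choose $z$ with $z_i$ least.

We claim that $z_i\mid v_i$ for every $v\in\Lambda$. By Lemma 2.5 we may assume that $v$ has at most $r+1$ nonzero entries. If $z_i\nmid v_i$, choose an integer $q$ with $0<v_i-qz_i<z_i$, and let

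$$X=(S\cup\operatorname{supp}v\cup\operatorname{supp}z)\setminus\{i\}.$$

For a large integer $N$, the vector $v-qz+Np^X$ lies in $M$. It has at most $3r+s+1<m$ nonzero entries, so it is a sum of short atoms. One of these has $i$th entry strictly between $0$ and $z_i$, contrary to the choice of $z$. This proves the claim.

Let $T=S\cup\operatorname{supp}z$. For large $N$, the vector

$$y-(y_i/z_i)z+Np^{T\setminus\{i\}}$$

lies in $M$ and agrees with $y$ outside $T$. Its $i$th entry is zero, so it is a sum of short atoms. □

The vector given by Lemma 2.6 may be far larger than $y$ on $T$. The next proof shows that, if $y$ is an atom and $m$ is large, this excess can always be reduced by allowing a bounded excess outside $T$.

**Theorem 2.7.** *Let $B$ be a rational matrix with $r\ge1$ columns, and let $s\ge1$ be an integer. If some atom has more than $s$ nonzero entries, then some atom has more than $s$ and at most $(2r+s)(4s+3)^2$ nonzero entries.*

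**Proof.** Among the atoms that are not short, choose $y$ with the fewest nonzero entries, and delete the rows outside its support. Now $y$ is positive, and

$$\text{every member of $M$ with a zero entry is a sum of short atoms.} \tag{6}$$

Put $t=2r+s$ and suppose, for a contradiction, that $m>t(4s+3)^2$. Take $T$ as in Lemma 2.6, let $U$ be its complement, and let $n=|U|$. Then $|T|\le t$ and $n>t(16s^2+24s+8)$. Define

$$\ell(v)=\sum_{j\in U}\frac{v_j}{y_j},\qquad \psi(v)=\sum_{j\in T}\frac{v_j}{y_j}.$$

Call $v\in M$ *tame* if $v_j\le y_j$ for all $j\in U$. Since $y$ is an atom that is not short, no short atom $z$ satisfies $z\le y$. Thus a tame short atom exceeds $y$ somewhere on $T$, and

$$\ell(z)\le s,\qquad \psi(z)>1\qquad\text{for every tame short atom } z. \tag{7}$$

Call $w$ *admissible* if it is a sum of short atoms, $w_j\ge y_j$ for all $j\in U$, and

$$\sum\{w_j/y_j:\ j\in U,\ w_j>y_j\}\le8st. \tag{8}$$

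Lemma 2.6 supplies an admissible vector. The values of $\psi$ on $M$ are nonnegative rationals with a common denominator, so there is an admissible $w$ with $\psi(w)$ least. We shall construct an admissible vector with a smaller value. Put

$$\mu=\frac{\psi(w)}{5t},\qquad X=\{j\in U: w_j>y_j\}.$$

*Step 1: many entries of $y$ are matched by small parts of $w$.* Fix an expression of $w$ as a sum of short atoms, with repetitions allowed. For $j\in U\setminus X$, let $w^j$ be the sum of those terms whose $j$th entry is positive. Then $w^j\le w$ and $w^j_j=y_j$. Each term has at most $s$ positive entries, so

$$\sum_{j\in U\setminus X}w^j\le sw,\qquad\quad \sum_{j\in U\setminus X}w^j_k\le(s-1)w_k\quad\text{for } k\in X. \tag{9}$$

Call $j\in U$ *good* if $j\notin X$, $w^j$ is tame, $\ell(w^j)\le2s$ and $\psi(w^j)\le\mu$. We count the indices that are not good.

If $w^j$ is not tame, then $w^j_k>y_k$ for some $k\in X$. By (9), a given $k$ accounts for at most $(s-1)w_k/y_k$ such indices $j$. By (8), at most $8st(s-1)$ of the $w^j$ are not tame, and also $|X|\le8st$. So the first two requirements exclude at most $8s^2t$ indices.

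Since $\ell(w)\le n+8st$, (9) shows that at most $(n+8st)/2$ indices have $\ell(w^j)>2s$. Since $\sum_j\psi(w^j)\le5st\mu$, at most $5st$ indices have $\psi(w^j)>\mu$. The number of good indices is therefore at least

$$\frac n2-8s^2t-9st>st. \tag{10}$$

*Step 2: one of these parts is dominated on $T$ by a combination of few atoms.* Let $Z$ be the set of atoms that occur as terms of $w^j$ for some good $j$. This set is nonempty, and each $z\in Z$ is tame and short with $\psi(z)\le\mu$. By (7), $\mu>1$. The linear function

$$c(v)=\frac{\ell(v)}{2s}+\frac{\psi(v)}{\mu}$$

satisfies $0<c(z)\le\frac32$ for $z\in Z$, and $c(w^j)\le2$ for good $j$.

Let $T'$ be the set of $h\in T$ at which some member of $Z$ is positive. For $h\in T'$, choose $z^h\in Z$ maximizing $z_h/c(z)$. Let $Y$ be the set of indices in $U$ at which some $z^h$ is positive. Then $|Y|\le st$, so by (10) there is a good index $i\notin Y$. Put

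$$u=w^i,\qquad a=\sum_{h\in T'}\left\lceil u_h/z^h_h\right\rceil z^h .$$

The vector $u$ is a sum of members of $Z$, so it vanishes on $T\setminus T'$. Hence $a\ge u$ on $T$. Moreover, the choice of $z^h$ gives $u_h\le c(u)\,z^h_h/c(z^h)$. Therefore

$$c(a)\le\sum_{h\in T'}\bigl(c(u)+c(z^h)\bigr)\le\tfrac72t,$$

and so

$$\ell(a)\le7st,\qquad \psi(a)\le\tfrac72t\mu. \tag{11}$$

*Step 3: $y+a$ is a better admissible vector.* The vector $y+a-u\in\Lambda$ is nonnegative on $U$ because $u$ is tame, and on $T$ because $a\ge u$ there. Its $i$th entry is zero, since $u_i=y_i$ and $a_i=0$. By (6) it is a sum of short atoms. The same is true of $u$, and hence of $y+a$.

On $U$, the vector $y+a$ is at least $y$ and exceeds it only at indices in $Y$. By (11),

$$\sum_{j\in Y}\frac{y_j+a_j}{y_j}\le st+7st=8st.$$

Thus $y+a$ is admissible. But (11) and $\mu>1$ give

$$\psi(y+a)\le t+\tfrac72t\mu<5t\mu=\psi(w),$$

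which contradicts the choice of $w$. □

### 2.5. Eliminating a fixed number of variables

**Theorem 2.8.** *Let $B$ be a rational matrix with $r\ge1$ columns. Then $B$ is safe iff every submatrix of $B$ with at most $(3r+1)(4r+7)^2$ rows is safe. For each fixed $r$, safety can be decided in time polynomial in the binary encoding length of $B$.*

**Proof.** Submatrices of a safe matrix are safe. Conversely, suppose that $B$ is unsafe. By Lemma 1.1, some atom is not a circuit. If this atom has at most $r+1$ nonzero entries, then the rows in its support form an unsafe submatrix of the required size. Otherwise, Theorem 2.7 with $s=r+1$ gives an atom with more than $r+1$ and at most $(3r+1)(4r+7)^2$ nonzero entries. That atom is not a circuit, so the rows in its support form an unsafe submatrix.

For fixed $r$ there are polynomially many submatrices to examine. Each has bounded dimensions, so its circuits can be listed in polynomial time by Cramer's rule. By Lemma 1.1, it remains to test whether the system $zx\le0$, with $z$ ranging over these circuits, is TDI. Cook, Lovász and Schrijver [4] showed that total dual integrality can be tested in polynomial time for systems with an integral matrix of fixed rank. Their result applies because the system has a bounded number of variables. □

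Let $h(r)$ be the least number that can replace $(3r+1)(4r+7)^2$ in Theorem 2.8. By Proposition 2.4,

$$3r+1\le h(r)\le(3r+1)(4r+7)^2,$$

and Section 2.1 gives $h(1)=4$. We leave open whether $h(r)=3r+1$ for all $r$.
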